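# Robust Selective Sampling with Nearly Linear Label Complexity when Queries or Labels Are Hidden

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A selective sampler classifies a stream of instances $\mathbf x_t\in\mathbb R^d$ and sees only the labels it asks for. Dekel, Gentile and Sridharan [10] studied this problem with linear label noise, allowing each instance to depend on the earlier instances and labels. Let $T_\epsilon$ count the instances of margin at most $\epsilon$. For all $\epsilon$ at once, their algorithm has regret $\epsilon T_\epsilon+\tilde O(d/\epsilon)$ and makes $T_\epsilon+\tilde O(d^2/\epsilon^2)$ queries. They left open whether the dependence on $d$ is tight.

Their algorithm is deterministic, so an adversary who sees the labels can reconstruct both its predictions and its queries. For a randomized learner these are separate pieces of information. Predictions are hard to conceal, since the environment experiences them, while a request to an annotator can be kept private. We show that, under the same noise model, a nearly linear number of queries suffices **even when the adversary knows the target and sees every prediction**, provided that either the queries or their answers are hidden.

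- *Hidden queries (Theorem 1).* The adversary sees all predictions and all labels. It also discovers whether a round was queried, independently with a known probability $\beta$. We obtain regret $\epsilon T_\epsilon+\tilde O(d/\epsilon)$ with $T_\epsilon+\tilde O((d+\beta d^2)/\epsilon^2)$ queries. The case $\beta=0$ already contains the adversary of [10].
- *Hidden labels (Theorem 2).* The adversary sees all predictions and all query decisions, but not the queried labels. We obtain the regret of [10] with $T_\epsilon+\tilde O(d/\epsilon^2)$ queries.

The term $d/\epsilon^2$ is necessary even for fixed instance sequences. Our query bounds carry more logarithmic factors than that of [10], so they are better once $d$ exceeds a fixed power of $\log(T/\delta)$, where $\delta$ is the failure probability. For an adversary who sees everything ($\beta=1$) we only recover the quadratic bound, up to logarithms.

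Later work on adaptive adversaries retains the factor $d^2$. This includes the refinements of Orabona and Cesa-Bianchi [15], the multiclass bounds of Agarwal [2], and the general theory of Sekhari, Sridharan, Sun and Wu [17]. The query bound of [17] multiplies a regression regret by an eluder dimension, and both are $\tilde O(d)$ here. Linear dependence on $d$ is known for oblivious adversaries, in the margin estimation result of [6] and the randomized active regression of [8]. We know of no earlier subquadratic bound for an adversary who reacts to the predictions.

Our main algorithm imitates least squares on many rounds using a secret subsample of their labels. The difficulty is that the predictions reveal the subsample. Generic defenses pay a power of the number of times the output must change [4, 14]. We instead keep logarithmically many subsamples and track their successive differences with perceptrons, whose update counts decay geometrically. Correcting an estimate only upon disagreement comes from [13], and union bounds over short transcripts come from [12, 4]. Sums of differences appear in robust streaming in [19]. We also use layers in the spirit of [3], online leverage sampling [9], and dyadic blocks [5].

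## 2 The hidden query case: setting, algorithm and results

An unknown vector $\mathbf u$ with $\|\mathbf u\|\le1$ is fixed. In round $t$ the adversary chooses $\mathbf x_t$ with $\|\mathbf x_t\|\le 1$. The learner predicts $\hat y_t\in\{\pm1\}$ and chooses $Z_t\in\{0,1\}$, and it sees $y_t$ if $Z_t=1$. Given the past and the learner's coins, $y_t\in\{\pm1\}$ has mean $\Delta_t=\mathbf u^\top\mathbf x_t$. The regret, which is the excess error probability over the Bayes classifier, and the number of queries are

$$R_T=\sum_{t\le T}|\Delta_t|\,\mathbb 1\{\hat y_t\Delta_t<0\},\qquad N_T=\sum_{t\le T}Z_t .$$

The adversary knows $\mathbf u$ and the algorithm, but not the learner's coins. After round $t$ it sees $\hat y_t$ and $y_t$. With probability $\beta$, independently of everything else, the round *leaks* and the adversary also sees $Z_t$.

Fix a horizon $H$ and $\delta\in(0,1)$, and put

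$$m=\lceil\log_2(4H/\delta)\rceil,\qquad \lambda=10m,\qquad \theta=4\sqrt\lambda,\qquad \Gamma=2m\theta .$$

Let $A_t=I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top$, with determinant $|A_t|$. For a set $S$ of rounds, the Vovk–Azoury–Warmuth forecast $\hat\Delta_t^S$ and the leverage $r_t^S$ are defined by

$$V_t^S=I+\mathbf x_t\mathbf x_t^\top+\sum_{s\in S,\,s<t}\mathbf x_s\mathbf x_s^\top,\qquad \hat\Delta_t^S=\mathbf x_t^\top (V_t^S)^{-1}\sum_{s\in S,\,s<t}y_s\mathbf x_s,\qquad r_t^S=\mathbf x_t^\top (V_t^S)^{-1}\mathbf x_t .$$

Let $D$ be the least power of two that is at least $\lambda+\log|A_t|$. A *run* is a maximal interval of rounds on which $D$ is constant. The learner starts Algorithm 1 afresh in each run. The algorithm calls a margin estimator, which returns a number or abstains ($\bot$), and it has an integer parameter $Q$ specified below. Every component uses only the labels that it requested itself.

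> **Algorithm 1: Sampler.** Set $\mathcal F=\emptyset$. For phases $i=0,1,2,\dots$, start a new estimator with accuracy $\alpha=2^{-i}$ and repeat:
>
> 1. Receive $\mathbf x_t$ and obtain $f_t\in\mathbb R\cup\{\bot\}$ from the estimator.
> 2. If $f_t\neq\bot$ and $|f_t|>\alpha$, the round is *confident*. Predict $\mathrm{sgn}(f_t)$.
> 3. Otherwise predict $\mathrm{sgn}(\hat\Delta^{\mathcal F}_t)$ and toss a fair coin. On heads, query $y_t$ and add $t$ to $\mathcal F$. The round is *doubtful* if $f_t\ne\bot$.
> 4. Query $y_t$ if the estimator requests it.
> 5. End the phase if it now contains $64Q4^i$ doubtful rounds.

The next routine combines $m+1$ independent estimates $F_j$ of one quantity. The vector $\phi_j$ describes the noise in $F_j$.

> **Algorithm 2: Cascade.** Initially $\mathbf v_1=\dots=\mathbf v_m=0$. On a call with numbers $F_0,\dots,F_m$ and vectors $\phi_0,\dots,\phi_m$:
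>
> 1. For each level $j=1,\dots,m$, put $g_j=F_j-F_{j-1}$ and $\psi_j=(\phi_{j-1},\phi_j)$.
> 2. While $\psi_j\ne0$ and $|g_j-\langle\mathbf v_j,\psi_j\rangle|>\theta\|\psi_j\|$, *update* $\mathbf v_j\leftarrow\mathbf v_j+a\theta\psi_j/\|\psi_j\|$, where $a$ is the sign of $g_j-\langle\mathbf v_j,\psi_j\rangle$.
> 3. Return $F_0+\sum_{j}\langle\mathbf v_j,\psi_j\rangle$.

The estimator for this section has a parameter $\gamma\in[0,1]$ and never abstains. Put

$$\Lambda=2D^\gamma,\quad W=1+m\lambda\beta\Lambda D,\quad \kappa_0=1024\,mW\Gamma^2,\quad \kappa=\kappa_0/\alpha^2,\quad Q=\lceil4(m+1)^3\kappa_0\Lambda D\rceil .$$

It keeps *layers* $S_m\supseteq\dots\supseteq S_0$ of rounds, with thresholds $\rho_\ell=\alpha^2\Lambda^{-\ell}$. For $\ell\ge1$ and each $k=0,\dots,m-1$, the members of $S_\ell$ are grouped, in order, into consecutive *blocks* of size $2^k$. Each block has its own cascade. If a complete block $B$ of $S_\ell$ ends at round $b$, define

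$$V_B=V_b^{S_\ell},\qquad M_B=\sum_{s\in B}\mathbf x_s\mathbf x_s^\top+V_B/m .$$

> **Algorithm 3: Layered estimator.** In round $t$:
>
> 1. Add $t$ to $S_m$ and set $\ell=m$. While $\ell\ge1$ and $r_t^{S_\ell}>\rho_\ell$, decrease $\ell$ by one and add $t$ to $S_\ell$.
> 2. If $\ell=0$, set $f_t=\hat\Delta_t^{S_0}$ and request $y_t$.
> 3. Otherwise put $\mathbf q=(V_t^{S_\ell})^{-1}\mathbf x_t$. Partition the earlier members of $S_\ell$ into at most $m$ complete blocks, following the binary expansion of their number. Let $f_t$ be the sum of the outputs of these blocks' cascades, where block $B$ is called with
> $$F_j=\sum_{s\in B}\frac{C_{B,j,s}}{p_{\ell,s}}\,y_s\mathbf x_s^\top\mathbf q,\qquad \phi_j=11\sqrt{\frac{W}{\kappa\rho_\ell}}\;M_B^{1/2}\mathbf q\qquad(j=0,\dots,m).$$
> 4. For each layer $h\ge1$ containing $t$, put $p_{h,t}=\min\{1,\kappa(\rho_h+r_t^{S_h})\}$. For each of its $m$ blocks $B$ containing $t$ and each $j=0,\dots,m$, draw an independent coin $C_{B,j,t}\sim\mathrm{Bernoulli}(p_{h,t})$. Request $y_t$ if any coin equals 1.

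The layers ensure that a round is answered where its leverage is small enough for sparse sampling. The blocks ensure that a sample is complete before it affects any prediction. The learner runs in polynomial time.

We write $T_\epsilon=\sum_{t\le T}\mathbb 1\{|\Delta_t|\le\epsilon\}$. All $O(\cdot)$ constants are absolute.

**Theorem 1.** *Let $L=\log(4H/\delta)$ and $D_T=\log|A_T|+L$. Run Algorithm 1 with Algorithm 3, against any adversary who sees all predictions and labels and has leak probability $\beta$. With probability at least $1-\delta$, for all $T\le H$,*

$$R_T\le\inf_{\epsilon>0}\Big\{\epsilon T_\epsilon+O\Big(\min\{1/\gamma,\ \log D_T\}\,\frac{D_T}{\epsilon}\Big)\Big\},$$

$$N_T\le\inf_{\epsilon>0}\Big\{T_\epsilon+O\Big(\frac{L^7D_T^{1+\gamma}+\beta L^9D_T^{2+2\gamma}}{\epsilon^2}\Big)\Big\}.$$

*Without a horizon, a restarted version satisfies these bounds for all $T$, with $L=\log(4T/\delta)$ and $D_T=d\log(1+T)+L$.*

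With $\gamma=0$ and $\beta\le1/d$, the number of queries is $T_\epsilon+\tilde O(d/\epsilon^2)$. The second term of the regret is then larger than in [10] by a factor $O(\log D_T)$. With $\beta=0$ and any constant $\gamma>0$, the regret has exactly the order $\epsilon T_\epsilon+O((d\log T+\log(T/\delta))/\epsilon)$ of [10], and the number of queries is $T_\epsilon+\tilde O(d^{1+\gamma}/\epsilon^2)$. Our $A_T$ contains all instances, whereas that of [10] contains only the queried ones. Both have log-determinant at most $d\log(1+T)$.

The following standard testing bound, related to the lower bounds of [6, 17], shows that $d/\epsilon^2$ cannot be reduced.

**Proposition 1.** *Let $d\ge2$, $0<\epsilon\le1/8$ and $T=(d-1)k$. Suppose that for every $\mathbf u$ and every fixed instance sequence with $T_\epsilon=0$, a learner achieves both $R_T<\epsilon k$ and $N_T\le N$ with probability at least $3/4$. Then $N\ge(d-1)/(22\epsilon^2)$.*

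## 3 The hidden label case: setting, algorithm and results

Now the adversary sees every $\hat y_t$, every $Z_t$, and the labels of unqueried rounds. It does not see queried labels. This model is incomparable with that of [10]. The label noise takes over the role of the secret sample.

We use Algorithm 1 with $Q=80(m+1)\Gamma^2D$ and the following estimator, where $\rho=\alpha^2/(9\Gamma^2)$.

> **Algorithm 4: Split estimator.** Keep one cascade and disjoint sets of rounds $P_0,\dots,P_m$. Let $U_j=I+\sum_{s\in P_j}\mathbf x_s\mathbf x_s^\top$. In round $t$, put $\mathbf q_j=U_j^{-1}\mathbf x_t$.
>
> 1. If $\mathbf x_t^\top\mathbf q_j>\rho$ for some $j$, return $\bot$. If the coin of Algorithm 1 shows tails, request $y_t$ and add $t$ to the first such $P_j$.
> 2. Otherwise return the output of the cascade on
> $$F_j=\sum_{s\in P_j}y_s\mathbf x_s^\top\mathbf q_j,\qquad \phi_j=3\big(\mathbf q_j,\ (\mathbb 1\{s\in P_j\}\,\mathbf x_s^\top\mathbf q_j)_{s\le H}\big)\in\mathbb R^d\times\mathbb R^H .$$

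**Theorem 2.** *Let $L$ and $D_T$ be as in Theorem 1. Run Algorithm 1 with Algorithm 4, against any adversary who sees all predictions and query decisions but no queried label. With probability at least $1-\delta$, for all $T\le H$,*

$$R_T\le\inf_{\epsilon>0}\Big\{\epsilon T_\epsilon+O\Big(\frac{D_T}{\epsilon}\Big)\Big\},\qquad N_T\le\inf_{\epsilon>0}\Big\{T_\epsilon+O\Big(\frac{L^4D_T}{\epsilon^2}\Big)\Big\}.$$

*The horizon can be removed as in Theorem 1.*

## 4 Proofs

Call an event *negligible* if its probability is at most $2^{-10m}$. Note that $m\ge3$, $H\le 2^{m-2}$ and $e^{-\lambda}\le2^{-14m}$. We discard at most $2m+3$ negligible events per block, and a constant number per run, phase and layer. There are fewer than $2^{6m}$ in all, so their union has probability below $\delta$. We write $\|\mathbf q\|_M^2=\mathbf q^\top M\mathbf q$.

### 4.1 Standard estimates

Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Outside a negligible event, at all times,

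$$\sum X_t\le\tfrac32\sum\bar X_t+2\lambda,\qquad \sum\bar X_t\le2\sum X_t+2\lambda. \tag{1}$$

This is Ville's inequality for the supermartingales $\exp\sum(cX_t-(e^c-1)\bar X_t)$ with $c=1/2$ and $c=-1$.

**Lemma 1.** *Let $S$ be a set of rounds of one run, where membership of $t$ is decided before $y_t$ is drawn. Then $\sum_{t\in S}r_t^S\le D$. Outside a negligible event,*

$$\sum_{t\in S}(\hat\Delta_t^S-\Delta_t)^2\le12D,\qquad (\hat\Delta_t^S-\Delta_t)^2\le12D\,r_t^S\quad\text{for all }t\in S.$$

*Proof.* Drop the superscript $S$. Adding $\mathbf x_t$ increases the log-determinant by $-\log(1-r_t)\ge r_t$, which gives the first claim.

Put $e_t=\hat\Delta_t-\Delta_t$ and $\eta_t=y_t-\Delta_t$. The noise $\eta_t$ is conditionally 1-sub-Gaussian. The regret bound of this forecaster [7, Theorem 11.8] states that, for every prefix of $S$,

$$\sum\big[(\hat\Delta_t-y_t)^2-(\Delta_t-y_t)^2\big]\le\|\mathbf u\|^2+\log|V|,$$

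where $V$ is the final matrix of the prefix. The left side equals $\sum e_t^2-2\sum e_t\eta_t$. Ville's inequality for $\exp\sum(e_t\eta_t/2-e_t^2/8)$ gives $2\sum e_t\eta_t\le\frac12\sum e_t^2+4\lambda$, except with probability $e^{-\lambda}$. Hence $\sum e_t^2\le2+2\log|V|+8\lambda\le12D$.

Finally, $e_t=\mathbf x_t^\top V_t^{-1}(\sum_{s\in S,s<t}\eta_s\mathbf x_s-\mathbf u-\Delta_t\mathbf x_t)$. By [1, Theorem 1], except with probability $e^{-\lambda}$, every prefix of $S$ satisfies $\|\sum\eta_s\mathbf x_s\|_{V^{-1}}^2\le\log|V|+2\lambda\le2D$. Thus $|e_t|\le\sqrt{r_t}(\sqrt{2D}+2)\le\sqrt{12Dr_t}$. ∎

The next lemma is Pinelis's argument [16] with contractions inserted.

**Lemma 2.** *Let $Y_0=0$ and $Y_s=K_sY_{s-1}+\nu_s$, where the matrices $K_s$ are predictable and $\|K_s\|\le1$. Suppose the $\nu_s$ are martingale differences with $\|\nu_s\|\le b$ and $\sum_s\mathbb E_{s-1}\|\nu_s\|^2\le v$. Then for fixed $n$, we have $\|Y_n\|\le4(\sqrt{\lambda v}+\lambda b)$ outside a negligible event.*

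*Proof.* The Hessian of $\cosh\|\mathbf y\|$ is at most $\cosh\|\mathbf y\|\cdot I$. For $cb\le1$, Taylor's formula therefore gives

$$\mathbb E_{s-1}\cosh(c\|Y_s\|)\le\cosh(c\|K_sY_{s-1}\|)\,\big(1+2c^2\,\mathbb E_{s-1}\|\nu_s\|^2\big).$$

Since $K_s$ is a contraction, $\mathbb E\cosh(c\|Y_n\|)\le e^{2c^2v}$. Take $c=\min\{1/b,\sqrt{\lambda/v}\}$. Markov's inequality gives $\|Y_n\|\le4\lambda/c$, except with probability $2e^{-2\lambda}$. ∎

### 4.2 The cascade

Let $\xi_0,\dots,\xi_m$ be independent random *seeds*, and let $G_j$ be an event determined by $\xi_j$. The cascade is called at most $H$ times, on inputs $h_1,h_2,\dots$. At call $t$, the number $F_{j,t}$ is a function of $(\xi_j,h_1,\dots,h_t)$. The vectors $\phi_{j,t}$ and a target $\mu_t$ are functions of $(h_1,\dots,h_t)$. Consider the inequality

$$\Big|\sum_tc_t(F_{j,t}-\mu_t)\Big|\le\sqrt\tau\,\Big\|\sum_tc_t\phi_{j,t}\Big\|. \tag{2}$$

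**Lemma 3.** *Assume the following for every $j$, every fixed input sequence and all fixed reals $c_t$.*

*(a) For each $\tau\ge1$, the probability that $G_j$ holds and (2) fails is at most $2e^{-\tau}$.*

*(b) On $G_j$, inequality (2) always holds with $\tau=H$.*

*Let each input, and the decision to stop, be a deterministic function of the earlier outputs. Then on $\bigcap_jG_j$, outside a negligible event, every output is within $\Gamma\max_j\|\phi_{j,t}\|$ of $\mu_t$.*

*Proof.* Work on $\bigcap_jG_j$. Let $k_j$ be the total number of updates at level $j$, and let $K_i=\sum_{j\ge i}k_j$.

*Counting updates.* An update at level $j$ in call $t$ increases $\|\mathbf v_j\|^2$ by at most $2a\theta g_{j,t}/\|\psi_{j,t}\|-\theta^2$. Let $c_t$ be the sum of $a\theta/\|\psi_{j,t}\|$ over the level-$j$ updates of call $t$. The final vector is $\mathbf v_j=\sum_tc_t\psi_{j,t}$, and

$$k_j\theta^2\le2\sum_tc_tg_{j,t}-\|\mathbf v_j\|^2 .$$

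Suppose (2) holds with these coefficients for copies $j-1$ and $j$. Then $\sum_t c_tg_{j,t}\le\sqrt{2\tau}\|\mathbf v_j\|$, and so

$$k_j\theta^2\le2\tau. \tag{3}$$

In particular, (b) gives $k_1\le2H/\theta^2$.

*Replaying the interaction.* Fix $i\ge1$ and a list of $K$ triples (level $\ge i$, call, sign). There are at most $(2mH)^K$ such lists. Replay the interaction, computing the levels below $i$ as usual and updating the other levels as the list dictates. Entries that cannot be executed are ignored.

The replay uses only $\xi_0,\dots,\xi_{i-1}$. Its inputs and its level-$(i+1)$ coefficients are therefore independent of $\xi_i$ and $\xi_{i+1}$. Apply (a) to these two copies with $\tau=(K+1)\lambda$. Over all $i<m$ and all lists, the total failure probability is at most

$$4m\sum_{K\ge0}(2mH)^Ke^{-(K+1)\lambda}\le8me^{-\lambda}.$$

The true interaction is the replay of the true list, which has length $K_i$. So (3) gives $k_{i+1}\le(K_i+1)/8$. As these quantities are integers, $k_{i+1}\le K_i/4$.

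*Geometric decay.* We claim that $K_{i+1}\le K_i/2$ for all $i\le m$. This is clear for $i=m$, since $K_{m+1}=0$. By downward induction,

$$K_{i+1}=k_{i+1}+K_{i+2}\le K_i/4+K_{i+1}/2,$$

which proves the claim. It follows that $K_1\le2k_1$ and $K_m\le2^{1-m}\cdot4H/\theta^2<1$. Level $m$ is thus never updated.

*Accuracy.* The true inputs are those of the replay with $i=m$ and the empty list, and that replay is independent of $\xi_m$. By (a), except with probability $2He^{-\lambda}$, we have $|F_{m,t}-\mu_t|\le\sqrt\lambda\|\phi_{m,t}\|$ for all $t$.

At the end of each call, $|g_{j,t}-\langle\mathbf v_j,\psi_{j,t}\rangle|\le\theta\|\psi_{j,t}\|$. When $\psi_{j,t}=0$ this follows from (b). Since $F_m=F_0+\sum_jg_j$, the output has error at most $(\sqrt2m\theta+\sqrt\lambda)\max_j\|\phi_{j,t}\|\le\Gamma\max_j\|\phi_{j,t}\|$. The discarded probability $(8m+2H)e^{-\lambda}$ is negligible. ∎

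### 4.3 From estimators to samplers

**Lemma 4.** *Let $Q\ge\max\{E,D\}$. Suppose that in each phase of a run,*

*(i) the sum of $(f_t-\Delta_t)^2$ over rounds with $f_t\ne\bot$ and $|f_t-\Delta_t|>\alpha$ is at most $E$;*

*(ii) the estimator requests a label or abstains in at most $Q/\alpha^2$ rounds.*

*Then, outside a constant number of negligible events, every prefix of the run satisfies, for all $\epsilon>0$,*

$$R_T\le\epsilon T_\epsilon+O((D+E)/\epsilon),\qquad N_T\le T_\epsilon+O(Q/\epsilon^2).$$

*Proof.* The case $\epsilon>1$ is trivial. Let $J$ be the current phase, $n$ the number of doubtful rounds so far, and $\Sigma=\sum_{i\le J}Q4^i$. The completed phases contain $64Q\sum_{i<J}4^i$ doubtful rounds, so $\Sigma\le Q+n/16$.

Phases with $2^{-i}>\epsilon/2$ contain $O(Q/\epsilon^2)$ doubtful rounds in total. In any other phase, a doubtful round with $|\Delta_t|>\epsilon$ has $|f_t-\Delta_t|>2^{-i}$. By (i), the phase has at most $Q4^i$ such rounds. Hence $n\le T_\epsilon+\Sigma+O(Q/\epsilon^2)$, which gives

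$$n\le\tfrac{16}{15}T_\epsilon+O(Q/\epsilon^2),\qquad \Sigma\le\tfrac1{15}T_\epsilon+O(Q/\epsilon^2). \tag{4}$$

By (ii) and (1), $N_T\le\Sigma+\frac34n+2\lambda$. With (4), this proves the query bound.

Call a round a *mistake* if $\hat y_t\Delta_t<0$. Mistakes with $|\Delta_t|\le\epsilon$ cost at most $\epsilon T_\epsilon$.

A mistake in a non-confident round has $|\Delta_t|\le|\hat\Delta_t^{\mathcal F}-\Delta_t|$. By Lemma 1, the sum of $\Delta_t^2$ over such mistakes with heads is at most $12D$. The coin is tossed after the prediction, so by (1) the sum over all such mistakes is at most $52D$. Those with $|\Delta_t|>\epsilon$ therefore cost at most $52D/\epsilon$.

A confident mistake has $|f_t-\Delta_t|=|f_t|+|\Delta_t|>\alpha$. By (i), the confident mistakes of phase $J$ with $|\Delta_t|>\epsilon$ cost at most $E/\epsilon$. Those of a phase $i<J$ cost at most $E2^i$. By (4), the earlier phases together cost at most

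$$E2^J\le E/\epsilon+\epsilon E4^J\le E/\epsilon+\epsilon(E/Q)\Sigma\le\epsilon T_\epsilon+O(E/\epsilon).$$

Thus $R_T\le2\epsilon T_\epsilon+O((D+E)/\epsilon)$. Apply this with $\epsilon/2$ and use $T_{\epsilon/2}\le T_\epsilon$. ∎

### 4.4 Proof of Theorem 1

Fix a run and a phase. We verify the hypotheses of Lemma 4.

**Step 1: the number of requests.** For $\ell<m$, every $t\in S_\ell$ has $r_t^{S_{\ell+1}}>\rho_\ell/\Lambda$. Lemma 1 then gives

$$|S_\ell|\rho_\ell\le\Lambda D. \tag{5}$$

This also holds for $\ell=m$, since $H\rho_m\le1$. Consequently $\sum_{s\in S_\ell}p_{\ell,s}\le2\kappa\Lambda D$. There are $m$ sampled layers, and each member of a layer receives $m(m+1)$ coins. By (1), the number of requests is at most

$$|S_0|+3m^2(m+1)\kappa\Lambda D+2\lambda\le Q/\alpha^2 .$$

This is (ii).

**Step 2: one block.** Fix a block $B$, identified by its layer $\ell$, its size and its position in the layer. Abbreviate $\rho=\rho_\ell$, $p_s=p_{\ell,s}$, $r_s=r_s^{S_\ell}$, $V_s=V_s^{S_\ell}$ and $M=M_B$. Put

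$$\mu(\mathbf q)=\sum_{s\in B}y_s\mathbf x_s^\top\mathbf q,\qquad \sigma(\mathbf q)=\|\mathbf q\|_M/\sqrt{\kappa\rho}.$$

We show that every output of the block's cascade is within $11\Gamma\sqrt W\sigma(\mathbf q)$ of $\mu(\mathbf q)$. The error $F_j-\mu(\mathbf q)$ is the sum over $s\in B$ of

$$X_s=(C_{B,j,s}/p_s-1)\,y_s\mathbf x_s^\top\mathbf q ,$$

and terms with $p_s=1$ vanish.

*Leaked rounds.* These contribute $\mathbf q^\top\mathbf z_j$, where $\mathbf z_j$ is the sum of $(C_{B,j,s}/p_s-1)y_s\mathbf x_s$ over the leaked $s\in B$.

Apply Lemma 2 along the members of $B$, with $Y_s$ equal to $V_s^{-1/2}$ times the partial sum. If $s'$ is the preceding member, then $K_s=V_s^{-1/2}V_{s'}^{1/2}$ is a contraction. The increments are centered and satisfy, when $p_s<1$,

$$\|\nu_s\|\le\frac{\sqrt{r_s}}{p_s}\le\frac1{\kappa\sqrt\rho},\qquad \mathbb E_{s-1}\|\nu_s\|^2\le\frac{\beta r_s}{p_s}\le\frac\beta\kappa .$$

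By (5) we may take $v=\beta\Lambda D/(\kappa\rho)$. (If the block is never completed, pad with zero increments.) Lemma 2 bounds $\|\mathbf z_j\|_{V_B^{-1}}$. Using $V_B\preceq mM$ and $\kappa\ge m\lambda^2$, we obtain, outside a negligible event,

$$|\mathbf q^\top\mathbf z_j|\le4\Big(\sqrt{m\lambda\beta\Lambda D}+\lambda\sqrt{m/\kappa}\Big)\sigma(\mathbf q)\le8\sqrt W\sigma(\mathbf q)\quad\text{for all }\mathbf q. \tag{6}$$

*Conditioning.* Generate each coin $C_{B,j,s}$ by comparing $p_s$ with an independent uniform variable. Take this variable from one array if round $s$ leaks and from a second array if it does not. This leaves the law of the process unchanged. Let $\xi_j$ consist of the variables of the second array that belong to block $B$ and copy $j$.

Condition on all other randomness. This includes the adversary's coins, the leak coins, the uniform variables that generate the labels, and all other coins of the learner.

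Before $B$ is complete, the seeds $\xi_j$ affect only the block's stored sums and the indicators $Z_s$ of unleaked rounds. Neither the adversary nor any other component of the learner uses these. So the conditioning fixes the members of $B$, their instances, labels and probabilities, and the vectors $\mathbf z_j$. Assume that (6) holds for every $j$.

After $B$ is complete, the seeds affect instances and predictions only through the outputs of its cascade. Each input $\mathbf q$ is therefore a deterministic function of the earlier outputs, as Lemma 3 requires.

*Unleaked rounds.* Let $B'$ be the set of unleaked members with $p_s<1$. Let $G_j$ be the event

$$\sum_{s\in B'}\frac{C_{B,j,s}}{p_s}\mathbf x_s\mathbf x_s^\top\preceq3M .$$

We use the matrix Chernoff bound [18, Theorem 1.1] in the following form. If independent positive semidefinite matrices on a $k$-dimensional space have norm at most $R$, and their means sum to at most $I$, then their sum is at most $3I$ except with probability $k(e^2/27)^{1/R}\le ke^{-1/R}$.

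After conjugation by $M^{-1/2}$, our summands act on a space of dimension at most $H$. Their norms are at most $mr_s/p_s\le m/\kappa$. Hence $G_j$ fails with probability at most $He^{-\kappa/m}$, which is negligible.

On $G_j$, for every $\mathbf q$,

$$\sum_{s\in B'}(X_s^2+\mathbb EX_s^2)\le\sum_{s\in B'}\Big(\frac{C_{B,j,s}}{p_s}+1\Big)\frac{(\mathbf x_s^\top\mathbf q)^2}{p_s}\le4\sigma(\mathbf q)^2. \tag{7}$$

The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\mathbb E\exp(cX-c^2(X^2+\mathbb EX^2)/2)\le1$ for any centered $X$ and real $c$ (compare [11]). For fixed $\mathbf q$ the $X_s$, $s\in B'$, are independent and centered. Markov's inequality and (7) give

$$\mathbb P\Big(G_j,\ \Big|\sum_{s\in B'}X_s\Big|>\sqrt{8\tau}\,\sigma(\mathbf q)\Big)\le2e^{-\tau}. \tag{8}$$

By (7) and Cauchy–Schwarz, we also have $|\sum_{s\in B'}X_s|\le2\sqrt H\sigma(\mathbf q)$ everywhere on $G_j$.

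The maps $F_j$, $\mu$ and $\phi_j$ are linear in $\mathbf q$, and $\|\phi_j\|=11\sqrt W\sigma(\mathbf q)$. Apply (6), (8) and the last bound to $\mathbf q=\sum_tc_t\mathbf q_t$. Since $8+\sqrt8<11$, this proves (a) and (b) of Lemma 3. That lemma gives the claim of Step 2.

**Step 3: one round.** Suppose round $t$ is answered by layer $\ell\ge1$. The targets $\mu(\mathbf q)$ of the blocks used sum to $\hat\Delta_t^{S_\ell}$. These blocks are disjoint and at most $m$ in number, so $\sum_BM_B\preceq2V_t^{S_\ell}$. Therefore

$$\sum_B\|\mathbf q\|_{M_B}^2\le2r_t^{S_\ell}\le2\rho_\ell .$$

Step 2 and Cauchy–Schwarz now give

$$|f_t-\hat\Delta_t^{S_\ell}|\le11\Gamma\sqrt{2mW/\kappa}\le\alpha/2 .$$

For $\ell=0$ this difference is zero.

**Step 4: large errors.** Suppose $|f_t-\Delta_t|>\alpha$ in a round answered by layer $\ell$. By Step 3,

$$|\hat\Delta_t^{S_\ell}-\Delta_t|>\alpha/2,\qquad |f_t-\Delta_t|\le2|\hat\Delta_t^{S_\ell}-\Delta_t| .$$

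If $\ell\ge1$, the pointwise bound of Lemma 1 forces $\alpha^2/4<12D\rho_\ell$, that is, $\Lambda^\ell<48D$. By the cumulative bound of Lemma 1, each layer contributes at most $48D$ to the sum in (i). So (i) holds with

$$E=48D\min\{m+1,\ 1+\log_\Lambda(48D)\}=O\big(D\min\{1/\gamma,\log D\}\big),$$

and $E\le Q$.

**Step 5: summing over runs.** We have $Q=O(m^7D^{1+\gamma}+\beta m^9D^{2+2\gamma})$ and $m=O(L)$. The values of $D$ in successive runs at least double, and the last is $O(D_T)$. Summing Lemma 4 over the runs, with a common $\epsilon$, proves the theorem for a given horizon.

To remove the horizon, restart in epochs of lengths $H_k=\lceil2/\delta\rceil^{2^k}$, $k\ge0$, with confidence parameters $1/H_k$. These parameters sum to at most $\delta$. Over the epochs begun by time $T$,

$$\sum_k\log H_k=O(\log(4T/\delta)),\qquad \sum_k\log(1+\min\{T,H_k\})=O(\log(1+T)).$$

The log-determinant of epoch $k$ is at most $d\log(1+\min\{T,H_k\})$. Summing the bounds over the epochs completes the proof. ∎

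### 4.5 Proof of Theorem 2

Fix a run and a phase. Each addition to $P_j$ increases $\log|U_j|$ by at least $\log(1+\rho)\ge\rho/2$, so $|P_j|\le2D/\rho$. Every abstention with tails causes an addition. By (1), there are at most $8(m+1)D/\rho+4\lambda\le Q/\alpha^2$ abstentions. Labels are requested only on abstentions, so (ii) of Lemma 4 holds.

Whether a round joins $P_j$ is decided before its label is drawn. We may therefore generate the labels of $P_j$ from a separate array $\xi_j$ of independent uniform variables, indexed by round. Condition on all other randomness.

Let the input of a cascade call be the current instance, together with the rounds and instances added to each $P_j$ since the previous call. The labels in $P_j$ are hidden from the adversary, and $P_j$ is disjoint from $\mathcal F$. So each input is a deterministic function of the earlier outputs.

Take $\mu_t=\Delta_t$, and let $G_j$ be the sure event. For a fixed input sequence, the variables $\eta_s=y_s-\Delta_s$, $s\in P_j$, are independent and centered, and each has range of length 2. At each call,

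$$F_j-\Delta_t=\sum_{s\in P_j}\eta_s\mathbf x_s^\top\mathbf q_j-\mathbf u^\top\mathbf q_j .$$

Write $\sum_tc_t\phi_{j,t}=3(\mathbf a,\mathbf b)$. The left side of (2) is then $|\sum_s\eta_sb_s-\mathbf u^\top\mathbf a|$. By Hoeffding's inequality it is at most $\|\mathbf a\|+\sqrt{2\tau}\|\mathbf b\|$, except with probability $2e^{-\tau}$. It is always at most $\|\mathbf a\|+2\sqrt H\|\mathbf b\|$. These bounds give (a) and (b) of Lemma 3.

On a call, $\|\phi_j\|^2=9\mathbf q_j^\top U_j\mathbf q_j\le9\rho$. Lemma 3 yields $|f_t-\Delta_t|\le3\Gamma\sqrt\rho=\alpha$, so (i) holds with $E=0$. Apply Lemma 4 with $Q=O(m^4D)$, and sum as in Step 5. ∎

### 4.6 Proof of Proposition 1

Present each instance $\mathbf x^{(i)}=(\mathbf e_1+\mathbf e_i)/\sqrt2$, $2\le i\le d$, exactly $k$ times. Let $\mathbf u_1=2\sqrt2\epsilon\,\mathbf e_1$ and $\mathbf u_i=\mathbf u_1-4\sqrt2\epsilon\,\mathbf e_i$. These vectors have norm at most 1. All margins equal $2\epsilon$, except that $\mathbf x^{(i)}$ has margin $-2\epsilon$ under $\mathbf u_i$. Thus $T_\epsilon=0$ in every case.

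Modify the learner so that it never makes more than $N$ queries. It still has $R_T<\epsilon k$ with probability at least $3/4$. Consider the event that fewer than $k/2$ predictions on $\mathbf x^{(i)}$ are negative. It has probability at least $3/4$ under $\mathbf u_1$ and at most $1/4$ under $\mathbf u_i$. By Pinsker's inequality, the two laws of the learner's observations and predictions have relative entropy at least $1/2$.

Only queries on $\mathbf x^{(i)}$ contribute to this entropy, and each contributes $2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le11\epsilon^2$. Under $\mathbf u_1$, the expected number of queries on $\mathbf x^{(i)}$ is therefore at least $1/(22\epsilon^2)$. Summing over $i$ proves the claim. ∎
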